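# On bagging and the limits of the bias–variance trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging shrinks the variance of an estimator and leaves its bias unchanged. We use this fact to bound from below the variance of every estimator with a small bias. For independent and identically distributed data, any minimax lower bound yields such a bound for biases below the minimax rate. For a real functional on a convex submodel with some room around it, the bound is stronger whenever the minimax rate is slower than the two-point rate.

We then study analytic integral functionals of positive $\beta$-Hölder densities in dimension $d$, such as entropy. For polynomially small biases $b$ up to the minimax rate, the least worst-case variance has exact order $\max_r n^{-r}b^{-d(r-1)/(r\beta)}$, where $r$ runs up to the degree of the integrand. A non-polynomial integrand therefore produces infinitely many elbows. This determines, for every polynomial subsample size, the order of the least number of subsamples with which bagging can be rate optimal.

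Finally, we consider linear functionals with a power modulus on symmetric convex classes in white noise. The trade-off is polynomial for every central moment of order $p>1$, but only doubly logarithmic for the mean absolute deviation. This settles a question left open by Derumigny and Schmidt-Hieber.

## 1 INTRODUCTION

When a dataset of size $N$ is too large to be processed at once, one can fit an estimator on $K$ subsamples of size $n$ and average the fits. This is the bagging method of Breiman (1996) and Bühlmann and Yu (2002). For smooth parametric $M$-estimation, Gao, Zhang and Wang (2023) show that it loses no efficiency if $n\gg\sqrt N$ and $nK\gg N$. Zou et al. (2021) reach the same conclusion for sampling without replacement.

The condition on $n$ is needed because averaging does not act on the bias. A natural response is to use a base estimator with a much smaller bias, and to absorb its larger variance by raising $K$. The cost of bagging is thus governed by a basic question: how small can the variance of an estimator be if its bias is at most $b$?

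Two lines of research bear on this question. The first develops information inequalities. Doss and Sethuraman (1989) and Liu and Brown (1993) give conditions under which the variance must diverge as the bias vanishes. Low (1995) finds the exact trade-off for linear functionals in white noise. Derumigny and Schmidt-Hieber (2023a) develop a general method and apply it to function estimation, support boundaries and sparse vectors. They also obtain a partial result for the mean absolute deviation, and leave its full trade-off with the bias open; see also Derumigny and Schmidt-Hieber (2023b).

The second line studies nonlinear functionals. Minimax rates for integral functionals are due to Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Higher-order corrections can reduce the bias much further (Robins et al., 2008; Chang and Kuchibhotla, 2026). However, van der Vaart (2014) notes the absence of a general method for trading this bias against variance. Minimax lower bounds for these functionals use only the first two terms of a Taylor expansion. They do not say whether the variance added by corrections of order three and above is unavoidable.

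We obtain three groups of results.

1. **Minimax bounds imply trade-off bounds.** If an estimator had too small a bias and variance, bagging it on a larger sample would beat the minimax risk. Theorem 1 records this elementary argument for arbitrary models. Theorem 2 squares the resulting factor $N/n$ for real functionals that, on a convex submodel with some room around it, are harder than their two-point subproblems. It assumes no smoothness of the functional.

2. **Every order of correction has its own price.** Theorem 3 gives the exact order of the trade-off for non-affine analytic integral functionals of positive Hölder densities. It covers all polynomially small biases up to the minimax rate. To our knowledge, matching bounds of this kind were not available before. Corollary 1 converts them into the least number of subsamples needed by bagging, optimized over all base estimators.

3. **The mean absolute deviation is exceptional.** For linear functionals with a power modulus on symmetric convex classes in white noise, Theorem 5 gives the order of the trade-off for every central moment of order $p\ge1$. At $p=1$, the price of a small bias is only a power of an iterated logarithm.

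Section 2 states these results, Section 3 works out examples, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 THE METHODOLOGY

### 2.1 Model and notations

Let $Z_1,\dots,Z_N$ be independent observations on a standard Borel space, with common law $P$ in a model $\mathcal P$. The parameter $\theta(P)$ takes values in a separable Hilbert space, usually $\mathbb R$. Estimators may be randomized. We write $\operatorname{var}_P(T)=E_P\|T-E_PT\|^2$, $Pg=\int g\,dP$ and $\mathbb P_Ng=N^{-1}\sum_i g(Z_i)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $c,C$ may change from line to line.

The *bias–variance frontier* at sample size $n$ is
$$
V_n(b)=\inf\Big\{\sup_{P\in\mathcal P}\operatorname{var}_P(T):\ T=T(Z_1,\dots,Z_n),\ \sup_{P\in\mathcal P}\|E_PT-\theta(P)\|\le b\Big\},
$$
with $\inf\emptyset=\infty$. For $\mathcal Q\subset\mathcal P$, let $R_N(\mathcal Q)$ be the minimax root mean squared error over $\mathcal Q$ with $N$ observations. Put $R_N=R_N(\mathcal P)$.

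Given a base estimator $T$ of $n\le N$ observations, draw $K$ independent, uniformly distributed ordered lists $\mathcal S_1,\dots,\mathcal S_K$ of $n$ distinct indices. Use independent randomization in each fit, and set
$$
\hat\theta_{\rm BAG}=\frac1K\sum_{k=1}^K T(Z_{\mathcal S_k}),\qquad U=E(\hat\theta_{\rm BAG}\mid Z_1,\dots,Z_N).
$$
Sampling with replacement is a special case. The pattern of repeated indices is independent of the data, so it can be included in the randomization of $T$. Our lower bounds therefore cover the scheme of Gao, Zhang and Wang (2023).

For real $T$, define its linear part by $g(z)=\sum_{i=1}^n\{E_P(T\mid Z_i=z)-E_PT\}$.

**Lemma 1.** *Let $\sigma^2=\operatorname{var}_P(T)<\infty$. In (b)–(d), let $T$ be real.*

*(a) We have $E_P\hat\theta_{\rm BAG}=E_PT$ and $\operatorname{var}_P(\hat\theta_{\rm BAG})=\sigma^2/K+(1-1/K)\operatorname{var}_P(U)$. If $T-E_PT$ is orthogonal to every function of fewer than $r$ observations, then $\operatorname{var}_P(U)\le(n/N)^r\sigma^2$. This always applies with $r=1$.*

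*(b) $E_P(U-E_PT-\mathbb P_Ng)^2\le(n/N)^2\sigma^2$.*

*(c) If $Q$ is a law with $dQ=(1+h)\,dP$ and $nPh^2\le1$, then $|E_QT-E_PT-P(gh)|\le n\sigma Ph^2$.*

*(d) If $N\ge2n$, there is a function $\hat g$, computed from $T$ and $N$ observations without knowledge of $P$, such that $E_P\operatorname{var}_P(\hat g-g)\le2n^2\sigma^2/N$. The inner variance refers to a new observation.*

Appendix A contains the proof. Parts (a) and (b) are classical (Hoeffding, 1948; Blom, 1976); see Su et al. (2026) for a recent treatment. Part (d) is in the spirit of Klaassen (1987). Part (a) links the frontier to the cost of bagging, because for every base estimator
$$
\sup_{P\in\mathcal P}E_P\|\hat\theta_{\rm BAG}-\theta(P)\|^2\le\delta^2\quad\Longrightarrow\quad K\ge V_n(\delta)/\delta^2. \tag{2.1}
$$

### 2.2 From the minimax risk to the frontier

**Theorem 1.** *For every model and parameter, every $b\ge0$ and all $N\ge n$,*
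$$
V_n(b)\ge\frac Nn\,(R_N^2-b^2).
$$

Suppose that $R_N\gtrsim N^{-\alpha}$ with $0<\alpha<1/2$. Choosing $N$ to be a small multiple of $b^{-1/\alpha}$ gives
$$
V_n(b)\gtrsim n^{-1}b^{2-1/\alpha}\qquad\text{for }0<b\le cn^{-\alpha}. \tag{2.2}
$$
For $\alpha=\beta/(2\beta+1)$, this is the order found by Low (1995) and Derumigny and Schmidt-Hieber (2023a) in white noise. Their bounds also cover larger biases. On the other hand, (2.2) needs nothing about the model except its minimax rate.

For many nonlinear functionals, (2.2) is far from the truth. The next result uses the following condition.

**(C1) (Convex submodel)** The parameter is real. The set $\mathcal Q\subset\mathcal P$ is nonempty and convex, and there is $\kappa\in(0,1]$ such that $P+\kappa(Q-Q')\in\mathcal P$ for all $P,Q,Q'\in\mathcal Q$.

For instance, $\mathcal Q$ may be a small Hölder ball around the uniform density, inside a larger ball $\mathcal P$. Following Donoho and Liu (1991), we measure the difficulty of two-point subproblems by
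$$
\omega(\epsilon)=\sup\{|\theta(Q)-\theta(P)|:\ P\in\mathcal Q,\ Q\in\mathcal P,\ \chi^2(Q,P)\le\epsilon^2\}.
$$

**Theorem 2.** *Under (C1), there is $c>0$, depending only on $\kappa$, such that for all $b\ge0$ and $N\ge2n$,*
$$
V_n(b)^{1/2}\ge\frac Nn\Big\{c\,R_{2N}(\mathcal Q)-b-\omega(N^{-1/2})\Big\}.
$$

Both theorems are proved in Appendix B. The idea for Theorem 2 is that bagging shrinks the nonlinear part of an estimator by the factor $n/N$. Its linear part shrinks more slowly. However, the bias constraint forces that part to be close to a function whose mean is nearly known, so it can be subtracted as a control variate.

Suppose that $R_N(\mathcal Q)\gtrsim N^{-\alpha}$ and $\omega(N^{-1/2})=o(N^{-\alpha})$. When $\alpha<1/2$, the second requirement holds for every functional that is Lipschitz in total variation. Theorem 2 then gives
$$
V_n(b)\gtrsim n^{-2}b^{2-2/\alpha}\qquad\text{for }0<b\le cn^{-\alpha}. \tag{2.3}
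$$
By (2.1), bagging can attain the rate $N^{-\alpha}$ only if $K\gtrsim(N/n)^2$. For such functionals, the parametric budget $nK\asymp N$ fails for every base estimator as soon as $n=o(N)$.

### 2.3 The exact frontier for integral functionals

Let $Z=(X,Y)\in[0,1]^d\times\{1,\dots,L\}$ have density $f_y(x)$, and write $\mathbf f=(f_1,\dots,f_L)$. The case $L=1$ is the usual density model.

**(C2) (Integral functional)** The model consists of all densities with $f_y\ge c_0$ and $\|f_y\|_{C^\beta}\le B$ for every $y$. Here $\beta>0$, $0<c_0<1/L<B$, and $\|\cdot\|_{C^\beta}$ is the usual Hölder norm, which includes the supremum norm. The parameter is
$$
\theta(\mathbf f)=\int\varphi\{\mathbf f(x)\}\,dx,
$$
where $\varphi$ is real analytic on $(0,\infty)^L$ and not affine.

Let $m\ge2$ be the degree of $\varphi$, with $m=\infty$ if $\varphi$ is not a polynomial. Define
$$
\varepsilon_n=n^{-\min\{1/2,\ 4\beta/(4\beta+d)\}},\qquad v_r(n,b)=n^{-r}\,b^{-d(r-1)/(r\beta)},\quad r=1,2,\dots.
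$$
The first quantity is the familiar minimax rate for such functionals.

**Theorem 3.** *Assume (C2) and fix $A\ge1$. For all sufficiently large $n$ and all $b$ with $n^{-A}\le b\le A\varepsilon_n$,*
$$
V_n(b)\asymp\max_{1\le r\le m}\ n^{-r}\,b^{-d(r-1)/(r\beta)}.
$$
*The constants depend only on $A$ and the objects in (C2).*

The proof is in Appendix C. A direct calculation shows that
$$
v_r(n,b)\ge v_{r-1}(n,b)\iff b\le n^{-r(r-1)\beta/d}. \tag{2.4}
$$
The frontier therefore changes slope at $b=n^{-2\beta/d},n^{-6\beta/d},n^{-12\beta/d},\dots$, whenever these points lie in the stated range. If $\varphi$ is not a polynomial, the number of elbows is unbounded as $A$ grows.

Since $\varepsilon_n>n^{-6\beta/d}$, only the first two orders matter at the minimax rate, and
$$
\max_r v_r(n,\varepsilon_n)=\max_{r\le2}v_r(n,\varepsilon_n)=\varepsilon_n^2. \tag{2.5}
$$
Bagging needs a bias of order $\varepsilon_N$ from only $n$ observations, so it meets the higher orders as well.

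**Corollary 1.** *Assume (C2). Fix $\eta\in(0,1)$ and a sufficiently large constant $C_0$. Let $K^*(n,N)$ be the least $K$ for which some base estimator makes the worst-case root mean squared error of $\hat\theta_{\rm BAG}$ at most $C_0\varepsilon_N$. For large $N$, uniformly over $N^\eta\le n\le N$,*
$$
K^*(n,N)\asymp\varepsilon_N^{-2}\max_{1\le r\le m}v_r(n,\varepsilon_N).
$$
*In particular, when $\beta\ge d/4$, a budget $nK\asymp N$ suffices if and only if $n\gtrsim N^{d/(4\beta)}$.*

### 2.4 Other measures of spread

We now let each $Z_i$ be a copy of the process $dZ(t)=f(t)\,dt+dW(t)$ on $[0,1]$, with $f\in\mathcal F\subset L_2$. The average $\bar Z_n$ is sufficient, so this is the white noise model with noise level $n^{-1/2}$. For a real parameter and $1\le p<\infty$, put
$$
D_{n,p}(b)=\inf\Big\{\sup_{f\in\mathcal F}(E_f|T-E_fT|^p)^{1/p}:\ \sup_{f\in\mathcal F}|E_fT-\theta(f)|\le b\Big\}.
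$$

**Theorem 4.** *In the white noise model, for every class $\mathcal F$, every real parameter, $b\ge0$, $1<p\le2$ and $N\ge n/(p-1)$,*
$$
D_{n,p}(b)^2\ge(p-1)\frac Nn(R_N^2-b^2).
$$

This bound degenerates as $p\downarrow1$. The next theorem shows that the trade-off itself changes there.

**(C3) (Linear functional)** The class $\mathcal F$ is convex and symmetric about zero, and $\theta$ is linear on its span. For some $\rho\in(0,1)$, the modulus $\omega_0(\epsilon)=\sup\{\theta(f):f\in\mathcal F,\ \|f\|_2\le\epsilon\}$ satisfies $\omega_0(\epsilon)\asymp\epsilon^\rho$ for $0<\epsilon\le1$.

Under (C3), the minimax rate is $\delta_n=n^{-\rho/2}$ (Donoho, 1994).

**Theorem 5.** *Assume (C3) and fix $p\in[1,\infty)$. There is $c>0$ such that, uniformly over $n\ge1$ and $0<b\le c\delta_n$,*
$$
D_{n,p}(b)\asymp
\begin{cases}
\delta_n\,(\delta_n/b)^{(1-\rho)/\rho}, & p>1,\\[3pt]
\delta_n\,\{\log\log(\delta_n/b)\}^{1-\rho}, & p=1.
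\end{cases}
$$

Appendix D proves both theorems. The case $p=2$ of Theorem 5 is due to Low (1995).

## 3 EXAMPLES

**Example 1. (Powers and entropy)** Let $L=1$. For $\int f^2$ with $\beta<d/4$, the modulus satisfies $\omega(\epsilon)=O(\epsilon)$. Applying (2.3) with $\alpha=4\beta/(4\beta+d)$ gives $V_n(b)\gtrsim n^{-2}b^{-d/(2\beta)}$. By Theorem 3 this is the exact order, so the power of $N/n$ in Theorem 2 cannot be raised.

The functionals $\int f^2$, $\int f^3$ and $-\int f\log f$ share one minimax rate. Their frontiers differ, since their degrees are $2$, $3$ and $\infty$. For entropy with $\beta=d/2$, Corollary 1 gives the following cost of root-$N$ accuracy.

| Subsample size | Dominant order $r$ | Order of $K^*(n,N)$ |
|---|---|---|
| $N^{1/2}\le n\le N$ | 1 | $N/n$ |
| $N^{1/6}\le n\le N^{1/2}$ | 2 | $N^{3/2}/n^2$ |
| $N^{1/12}\le n\le N^{1/6}$ | 3 | $N^{5/3}/n^3$ |
| $N^{1/\{r(r+1)\}}\le n\le N^{1/\{r(r-1)\}}$ | $r$ | $N^{2-1/r}/n^r$ |

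**Example 2. (Average treatment effect)** Let the label record a binary treatment $a$ and a binary outcome $y$, with cell densities $f_{ay}(x)$. Under unconfoundedness, the average treatment effect is the integral of
$$
(f_{00}+f_{01}+f_{10}+f_{11})\Big(\frac{f_{11}}{f_{10}+f_{11}}-\frac{f_{01}}{f_{00}+f_{01}}\Big).
$$
This function is analytic and not a polynomial. Hence Theorem 3 and Corollary 1 apply with $m=\infty$ when the four cell densities satisfy (C2). This model gives the covariate density the same smoothness as the propensity score and the regressions.

**Example 3. (An exact constant)** In white noise, consider estimating the whole function $f$ when its basis coefficients satisfy $\sum_{j\ge1}j^{2\beta}f_j^2\le B^2$. Put $c_\beta=\int_0^1(1-x^\beta)^2dx$. The linear filter with weights $(1-bj^\beta/B)_+$ has bias at most $b$ and variance at most $c_\beta(B/b)^{1/\beta}/n$. The theorem of Pinsker (1980) states that
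$$
R_N^2\sim\min_{t>0}\{t^2+c_\beta(B/t)^{1/\beta}/N\}.
$$
The minimizer equals $b$ when $N=N_b=c_\beta B^{1/\beta}b^{-2-1/\beta}/(2\beta)$. Theorem 1 with $N=\lceil N_b\rceil$ therefore gives
$$
V_n(b)\sim c_\beta\,(B/b)^{1/\beta}/n\qquad\text{as }b\to0,\text{ uniformly over }n\le N_b.
$$
Thus Theorem 1 can be sharp even in its constant.

**Example 4. (Value at a point)** For $\theta(f)=f(x_0)$ on a $\beta$-Hölder ball, (C3) holds with $\rho=2\beta/(2\beta+1)$. Derumigny and Schmidt-Hieber (2023a,b) show that a bias of order $\delta_n$ forces a mean absolute deviation of at least that order. Theorem 5 gives the whole curve below a small multiple of $\delta_n$. A bias of $n^{-100}$ costs a factor $(\log\log n)^{1/(2\beta+1)}$, and a bias of $e^{-n}$ costs a factor $(\log n)^{1/(2\beta+1)}$. Neither factor can be avoided.

## 4 CONCLUDING REMARKS

Bagging turns minimax lower bounds into restrictions on the bias and variance of every estimator. Those restrictions, in turn, limit what bagging can do with a given number of subsamples. For the integral functionals in (C2), we have determined both quantities up to constants in the polynomial range.

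The results have several limitations. Theorems 1, 2 and 4 are informative only when the bias is below the minimax risk, and they need not be sharp in a given problem. Theorem 3 does not cover biases smaller than every power of $n$, for which the dominant order would grow with $n$. It also leaves open models with unequal smoothness, such as treatment effects with a rough covariate density. Finally, the estimator for $p=1$ in Theorem 5 takes very large values on very rare events. It marks a limit of the mean absolute deviation as a criterion and is not proposed for practical use.

## APPENDIX A: PROOF OF LEMMA 1

Let $\bar T$ be the average of $T$ over its randomization and over the permutations of its arguments. Its Hoeffding decomposition under $P$ is
$$
\bar T=E_PT+\sum_{k=1}^n\ \sum_{S\subset\{1,\dots,n\},\,|S|=k}T_k(Z_S).
$$
Each $T_k$ is symmetric and integrates to zero in each argument, so the summands are orthogonal. Put $\sigma_k^2=\binom nkE_P\|T_k\|^2$. Then $\sum_k\sigma_k^2\le\sigma^2$ and $g=nT_1$.

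**Parts (a) and (b).** Given the data, the $K$ fits are independent with mean $U$. Unconditionally, each has the law of $T$. This gives the two identities in (a). Averaging over subsets yields
$$
U=E_PT+\sum_{k=1}^n\binom nk\binom Nk^{-1}\sum_{S\subset\{1,\dots,N\},\,|S|=k}T_k(Z_S).
$$
The $k$th term has variance $\sigma_k^2\binom nk/\binom Nk\le(n/N)^k\sigma_k^2$, and the first term is $\mathbb P_Ng$. The orthogonality assumption in (a) makes $T_k=0$ for $k<r$. Both variance bounds follow.

**Part (c).** Write $\prod_{i\le n}\{1+h(Z_i)\}=1+\sum_i h(Z_i)+\Gamma$ and $x=nPh^2\le1$. Then $E_P\Gamma=0$ and
$$
E_P\Gamma^2=(1+Ph^2)^n-1-x\le e^x-1-x\le x^2.
$$
Since $E_QT-E_PT-P(gh)=E_P\{(T-E_PT)\Gamma\}$, the Cauchy–Schwarz inequality gives the claim.

**Part (d).** Let $\hat g(z)$ be $n$ times the average of $\bar T(z,Z_S)$ over all subsets $S\subset\{1,\dots,N\}$ of size $n-1$. Up to a term that does not depend on $z$,
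$$
\hat g(z)-g(z)=n\sum_{k=2}^n\binom{n-1}{k-1}\binom N{k-1}^{-1}\sum_{|S|=k-1}T_k(z,Z_S).
$$
Orthogonality and the identity $n\binom{n-1}{k-1}=k\binom nk$ give
$$
E_P\operatorname{var}_P(\hat g-g)\le n\sum_{k\ge2}k(n/N)^{k-1}\sigma_k^2\le2n^2\sigma^2/N.
$$
The last step uses $kx^{k-2}\le2$ for $k\ge2$ and $0\le x\le1/2$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

Let $T$ have bias at most $b$ and variance at most $\sigma^2$ throughout $\mathcal P$. By Lemma 1(a), the mean squared error of $U$ is at most $b^2+n\sigma^2/N$. This is at least $R_N^2$, which proves Theorem 1.

For Theorem 2, put $\epsilon=2b+\omega(N^{-1/2})+n\sigma/N$. We construct an estimator from $2N$ observations whose root mean squared error on $\mathcal Q$ is at most $C\epsilon$. Here $C$ depends only on $\kappa$.

**Step 1: A decomposition.** Put $M=1+1/\kappa\ge2$. For $P,Q\in\mathcal Q$, the measure $P+\kappa(P-Q)$ is nonnegative, so $Q\le MP$.

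Fix $P_0\in\mathcal Q$, and work in the Hilbert space of $P_0$-centered square integrable functions. Any function inside a norm, an inner product or the maps $J,W$ below is first centered under $P_0$. For $P\in\mathcal Q$ we have
$$
M^{-1}\|w\|^2\le\operatorname{var}_P(w)\le M\|w\|^2.
$$
Let $\mathcal D_0$ be the set of densities $d(Q-Q')/dP_0$ with $Q,Q'\in\mathcal Q$. Its closure $\mathcal D$ is bounded, convex and symmetric. Define
$$
[w]=\sup_{u\in\mathcal D}\langle u,w\rangle,\qquad J(\nu)^2=\min_w\big\{\|\nu-w\|^2+N[w]^2\big\}.
$$
The minimizer $W(\nu)$ is a proximal map, so it is unique and Lipschitz in $\nu$. The function $J$ is an infimum of $1$-Lipschitz functions, and hence is $1$-Lipschitz.

**Step 2: A bound on $J(g)$.** Fix $P\in\mathcal Q$, with density $f=dP/dP_0$, and let $g$ be the linear part of $T$ at $P$. Take $u\in\kappa\mathcal D_0$ with $\|u\|^2\le1/(MN)$. By (C1), the law $Q$ with density $f+u$ belongs to $\mathcal P$. With $h=u/f$, we have $\chi^2(Q,P)=Ph^2\le1/N$. Lemma 1(c) gives
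$$
|\langle g,u\rangle|=|P(gh)|\le|E_QT-E_PT|+n\sigma/N\le\epsilon. \tag{B.1}
$$
By continuity, $|\langle g,u\rangle|\le\epsilon$ also holds for $u\in\kappa\mathcal D$ with $\|u\|^2<1/(MN)$.

Let $w=W(g)$ and $J=J(g)$, and assume $J>0$. The subgradient condition for the minimum says that $g-w=N[w]u_0$ in the centered space, for some $u_0\in\mathcal D$ with $\langle u_0,w\rangle=[w]$. Hence
$$
\langle g,g-w\rangle=\|g-w\|^2+N[w]^2=J^2.
$$
Put $u=(g-w)/(MJ\sqrt N)$. Then $\|u\|\le1/(M\sqrt N)$. Moreover, $u$ is a multiple of $u_0$ with coefficient $\sqrt N[w]/(MJ)\le1/M\le\kappa$. Applying the bound from (B.1) to $u$ yields
$$
J(g)\le M\sqrt N\,\epsilon. \tag{B.2}
$$

**Step 3: The estimator.** Compute $\hat g$ from $N$ observations as in Lemma 1(d), and put $\hat w=W(\hat g)$. From the other $N$ observations, compute $\hat\theta=U-\mathbb P_N\hat w$. Then
$$
\hat\theta-\theta(P)=\{E_PT-\theta(P)\}+\{U-E_PT-\mathbb P_Ng\}+\mathbb P_N(g-\hat w).
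$$
The first two terms have root mean square at most $b$ and $n\sigma/N$.

Given $\hat w$, the third term has mean $-P\hat w=-(P-P_0)\hat w$, whose absolute value is at most $[\hat w]$. Its conditional variance is at most $M\|g-\hat w\|^2/N$. By the definition of $J$,
$$
\max\{\sqrt N[\hat w],\ \|\hat g-\hat w\|\}\le J(\hat g)\le J(g)+\|\hat g-g\|.
$$
The second moment of the third term is therefore at most $C\{J(g)^2+E_P\|\hat g-g\|^2\}/N$. By (B.2) and Lemma 1(d), this is at most $C\epsilon^2$. Thus $R_{2N}(\mathcal Q)\le C\epsilon$, and rearranging proves Theorem 2. ∎

## APPENDIX C: PROOFS OF THEOREM 3 AND COROLLARY 1

The upper bound truncates products of multiresolution terms, as in Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). The truncation set below is chosen to avoid logarithmic losses at all orders at once. The lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

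### C.1 Upper bound for a monomial

Consider $\Theta=\int w(x)\prod_{i=1}^l f_{a_i}(x)\,dx$, where $|w|\le1$ and $a_1,\dots,a_l$ are fixed labels. Constants in this subsection do not depend on $w$.

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each dyadic cube of side $2^{-j}$. Its kernel is bounded by $C2^{jd}$ and vanishes unless both arguments lie in the same cube. The operators $\Pi_j$ are thus uniformly bounded in the supremum norm, and Taylor's theorem gives $\|f_y-\Pi_jf_y\|_\infty\le C2^{-j\beta}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These operators have symmetric kernels, and
$$
|\Delta_j(x,x')|\le C2^{jd},\qquad\int|\Delta_j(x,x')|\,dx'\le C,\qquad\|\Delta_jf_y\|_\infty\le C2^{-j\beta}. \tag{C.1}
$$

For $\mathbf j\in\mathbb N_0^l$, write $|\mathbf j|=\sum_i j_i$. Let $\gamma(\mathbf j)$ be the $\ell_1$ distance from $\mathbf j$ to the union of the rays $\{t\mathbf 1_S:t\ge0\}$, over nonempty $S\subset\{1,\dots,l\}$. For $J\ge0$, define
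$$
\Lambda=\{\mathbf j:\ |\mathbf j|\le J+\zeta\gamma(\mathbf j)\},\qquad\zeta=1/(2l^2).
$$
This set is finite and invariant under permutations. Since $\gamma$ is $1$-Lipschitz, $\Lambda$ is also closed under decreasing a coordinate.

If $|\mathbf j|=t$ and $\gamma(\mathbf j)\le u$, then $\mathbf j$ lies within distance $2u$ of $(t/|S|)\mathbf 1_S$ for some $S$. Consequently,
$$
\#\{\mathbf j:|\mathbf j|=t,\ \gamma(\mathbf j)\le u\}\le C(1+u)^l. \tag{C.2}
$$

For $z_i=(x_i,y_i)$, define the kernel
$$
\Phi(z_1,\dots,z_l)=\sum_{\mathbf j\in\Lambda}\int w(x)\prod_{i=1}^l\big[\Delta_{j_i}(x,x_i)\,1\{y_i=a_i\}\big]\,dx.
$$
Its mean is $\sum_{\mathbf j\in\Lambda}\int w\prod_i\Delta_{j_i}f_{a_i}$. The same sum over all $\mathbf j$ equals $\Theta$. Grouping the omitted indices by the integer part of $\gamma(\mathbf j)$, and using (C.1) and (C.2), we obtain
$$
|E\Phi-\Theta|\le C\sum_{\mathbf j\notin\Lambda}2^{-\beta|\mathbf j|}\le C\sum_{u\ge0}(1+u)^l\,2^{-\beta(J+\zeta u)}\le C2^{-\beta J}. \tag{C.3}
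$$

Let $\Phi_r$ be the conditional expectation of $\Phi$ given any $r$ of its arguments. After relabeling, these are the first $r$. We claim that
$$
E\Phi_r^2\le C\,2^{dJ(r-1)/r},\qquad1\le r\le l. \tag{C.4}
$$
Write $\mathbf j=(\mathbf j',\mathbf j'')$ with $\mathbf j'\in\mathbb N_0^r$. Integrating out the last $l-r$ arguments replaces $w$ by a function bounded by $C2^{-\beta|\mathbf j''|}$. These bounds are summable over $\mathbf j''$.

If $r=1$, then for fixed $\mathbf j''$ the admissible values of $j_1$ form an initial segment of $\mathbb N_0$. The sum over $j_1$ telescopes to a projection $\Pi_j$. Hence $\Phi_1$ is bounded.

Let $r\ge2$. For $|\tilde w|\le1$, consider the function $\int\tilde w(x)\prod_{i\le r}\Delta_{j_i}(x,x_i)\,dx$ of $(x_1,\dots,x_r)$. By (C.1), its $L_1$ norm is at most $C$, and its supremum is at most $C2^{d(|\mathbf j'|-\max\mathbf j')}$. The product of these bounds controls its squared $L_2$ norm. Since the densities are bounded and $\Lambda$ is closed downward,
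$$
(E\Phi_r^2)^{1/2}\le C\sum_{\mathbf j':\,(\mathbf j',\mathbf 0)\in\Lambda}2^{d(|\mathbf j'|-\max\mathbf j')/2}.
$$
Put $t=|\mathbf j'|$ and $u=\max\mathbf j'-\min\mathbf j'$. Then $\max\mathbf j'\ge(t+u)/r$. Also $\gamma(\mathbf j',\mathbf 0)\le ru$, so $t\le J+\zeta ru$. By (C.2), the last sum is at most
$$
C\sum_{u\ge0}(1+u)^l2^{-du/(2r)}\sum_{t\le J+\zeta ru}2^{dt(r-1)/(2r)}
\le C2^{dJ(r-1)/(2r)}\sum_{u\ge0}(1+u)^l2^{-du(1/r-\zeta r)/2}.
$$
The final series converges because $\zeta r\le1/(2r)$. This proves (C.4).

Now average $\Phi$ over all ordered lists of $l$ distinct observations from a sample of size $\lfloor n/2\rfloor$. By (C.4), the Hoeffding term of order $r$ in this $U$-statistic has variance at most $Cn^{-r}2^{dJ(r-1)/r}$.

### C.2 Upper bound for the functional

From the other half of the sample, form a histogram $\hat{\mathbf f}$ on about $\sqrt n$ equal cubes, and clip its coordinates to $[c_0,B]$. The Hölder condition and Rosenthal's inequality give, for each integer $q\ge1$,
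$$
\sup_xE|\hat{\mathbf f}(x)-\mathbf f(x)|^{2q+2}\le C_q\,n^{-c_1(2q+2)},
$$
where $c_1>0$ does not depend on $q$.

Expand $\varphi(\mathbf f)$ around $\hat{\mathbf f}$ to order $q$. If $m<\infty$, take $q=m$, so that there is no remainder. Otherwise take $q$ with $c_1(q+1)>A$. The integrated remainder then has root mean square $o(b)$.

The integrated Taylor polynomial is a known constant plus a fixed number of monomials of degree at most $q$. Their weights are uniformly bounded and depend only on $\hat{\mathbf f}$. Estimate each monomial as in Section C.1, with $2^{-\beta J}=cb$ for a small constant $c$, and let $T$ be the total.

The Hoeffding decomposition conditional on the first half gives $T=T^{(0)}+\sum_{r=1}^qT^{(r)}$, where $T^{(0)}$ is the conditional mean. By (C.3) and (C.4), uniformly over the model,
$$
E\{T^{(0)}-\theta(\mathbf f)\}^2\le b^2,\qquad E\{T^{(r)}\}^2\le Cv_r(n,b). \tag{C.5}
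$$
Thus $T$ has bias at most $b$ and variance at most $b^2+C\sum_{r\le q}v_r(n,b)$. Since $b\le A\varepsilon_n$, (2.5) implies $b^2\le C\max_{r\le2}v_r(n,b)$. This proves the upper bound in Theorem 3.

### C.3 Lower bound

Let $r\le m$ be the largest integer with $b\le n^{-r(r-1)\beta/d}$. By (2.4), it maximizes $v_r(n,b)$. It is bounded because $b\ge n^{-A}$, so constants may depend on $r$. Let $T$ have bias at most $b$, and suppose first that $r\ge2$.

**Step 1: Two priors.** Since $\varphi$ is analytic and has degree at least $r$, its $r$th derivative does not vanish on any open set. There are therefore a point $\mathbf p$, arbitrarily close to $L^{-1}\mathbf 1$, and a direction $\mathbf e$ such that $\partial_{\mathbf e}^r\varphi(\mathbf p)\ne0$.

Let $I=[0,1/2]^d$, and let $H_0$ be smooth with $H_0=1$ on $I$ and $\int H_0=0$. For $\mathbf p$ close enough to $L^{-1}\mathbf 1$, the density
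$$
\mathbf f^0=L^{-1}\mathbf 1+(\mathbf p-L^{-1}\mathbf 1)H_0
$$
satisfies the inequalities in (C2) strictly. Denote its law by $P_0$.

Choose a smooth $H$, supported inside $I$, with $\int H=0$ and $\int H^r\ne0$. Twice a nonnegative bump minus two disjoint translates of it is an example. Divide $I$ into $k$ equal cubes, and let $H_i$ be the copy of $H$ rescaled to the $i$th cube. For $\xi\in[-1,1]^k$, put
$$
u_\xi=a\sum_{i=1}^k\xi_iH_i,\qquad\mathbf f^\xi=\mathbf f^0+u_\xi\mathbf e,\qquad a=ck^{-\beta/d}.
$$
For small $c$, all these densities belong to the model.

Let $\mathsf L_r$ be the Legendre polynomial of degree $r$, so that $|\mathsf L_r|\le1$ on $[-1,1]$. Let $\mu_0$ and $\mu_1$ have densities $(1\mp\mathsf L_r)/2$ on that interval. These laws have mean zero, equal moments below order $r$, and different moments of order $r$. Put $\pi=\mu_1^{\otimes k}-\mu_0^{\otimes k}$.

The $H_i$ have disjoint supports, so Taylor's theorem gives
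$$
\int\theta(\mathbf f^\xi)\,d\pi(\xi)=a^r\,\frac{\partial_{\mathbf e}^r\varphi(\mathbf p)}{r!}\Big(\int H^r\Big)\int x^r\,d(\mu_1-\mu_0)(x)+O(a^{r+1}).
$$
We can thus choose $k\asymp b^{-d/(r\beta)}$ so that $a^r\asymp b$ and the left side has absolute value at least $3b$.

Write $h_\xi(x,y)=u_\xi(x)e_y/p_y$ and $\Gamma=\int\prod_{i\le n}\{1+h_\xi(Z_i)\}\,d\pi(\xi)$. Since $E_{P_0}\Gamma=0$, the bias constraint gives
$$
b\le\Big|\int E_{\mathbf f^\xi}T\,d\pi(\xi)\Big|\le\{\operatorname{var}_{P_0}(T)\,E_{P_0}\Gamma^2\}^{1/2}. \tag{C.6}
$$

**Step 2: The second moment of $\Gamma$.** We have $nP_0(h_\xi h_{\xi'})=\lambda\sum_i\xi_i\xi_i'$ with $\lambda\asymp na^2/k$. We first check that
$$
k\lambda^2\asymp n^2k^{-(4\beta+d)/d}\le C. \tag{C.7}
$$
The choice of $r$ gives $k\gtrsim n^{r-1}$. This proves (C.7) if $r\ge3$, or if $r=2$ and $\beta\ge d/4$. In the remaining case, $b\le A\varepsilon_n$ gives $k\gtrsim n^{2d/(4\beta+d)}$, which again proves (C.7). In particular, $\lambda$ is bounded.

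The numbers $s_j=\iint\{P_0(h_\xi h_{\xi'})\}^j\,d\pi\,d\pi$ are squared norms of $\int h_\xi^{\otimes j}d\pi$, so they are nonnegative. Hence
$$
E_{P_0}\Gamma^2=\sum_{j\le n}\binom njs_j\le\sum_{j\ge0}\frac{n^j}{j!}s_j=\iint e^{\lambda\sum_i\xi_i\xi_i'}\,d\pi\,d\pi.
$$
For $0\le t\le1$, let $\mu_t=(1-t)\mu_0+t\mu_1$, and define $\psi_t\in\ell_2$ by
$$
\psi_t(j)=(\lambda^j/j!)^{1/2}\int x^j\,d\mu_t(x),\qquad j\ge0.
$$
The last double integral equals $\|\psi_1^{\otimes k}-\psi_0^{\otimes k}\|^2$. With $\dot\psi=\psi_1-\psi_0$, the moment conditions imply
$$
1\le\|\psi_t\|^2\le1+C\lambda^2,\qquad\|\dot\psi\|^2\le C\lambda^r,\qquad|\langle\psi_t,\dot\psi\rangle|\le C\lambda^r.
$$
By (C.7), $\|\psi_t\|^{2k}$ and $k\lambda^r$ are bounded. Therefore
$$
\Big\|\frac d{dt}\psi_t^{\otimes k}\Big\|^2\le\big\{k\|\dot\psi\|^2+k^2\langle\psi_t,\dot\psi\rangle^2\big\}\|\psi_t\|^{2k}\le Ck\lambda^r.
$$
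Integrating over $t$ gives $E_{P_0}\Gamma^2\le Ck\lambda^r$. Now (C.6) yields
$$
\operatorname{var}_{P_0}(T)\gtrsim\frac{b^2k^{r-1}}{n^ra^{2r}}\asymp\frac{k^{r-1}}{n^r}\asymp v_r(n,b).
$$

**Step 3: The case $r=1$.** Here $n^{-2\beta/d}<b\le A\varepsilon_n$. For large $n$ this forces $\beta\ge d/4$, so $b\le An^{-1/2}$.

Take $\mathbf f^0,H,\mathbf e$ as in Step 1 for order two. The map $t\mapsto\theta(\mathbf f^0+tH\mathbf e)$ has nonzero second derivative at zero. It therefore has nonzero derivative at some fixed small $t_0$. For a large constant $C$, the parameters at $t_0$ and $t_0+Cn^{-1/2}$ differ by at least $3An^{-1/2}$. The means of $T$ then differ by at least $An^{-1/2}$.

The $\chi^2$ divergence between the two $n$-sample laws is bounded. The Cauchy–Schwarz inequality thus gives a variance of at least $c/n$ at $t_0$. This proves Theorem 3. ∎

### C.4 Proof of Corollary 1

For $N^\eta\le n\le N$, both $\varepsilon_N$ and $C_0\varepsilon_N$ lie in the range of Theorem 3 for a suitable $A$. The lower bound follows from (2.1).

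For the upper bound, bag the estimator in (C.5) with $b=\varepsilon_N$. For $r\ge1$, each summand of $T^{(r)}$ integrates to zero in each of $r$ distinct observations. Hence $T^{(r)}$ is orthogonal to every function of fewer than $r$ observations. Applying Lemma 1(a) to each component, and then (2.5), gives
$$
\operatorname{var}(U)\le C\Big\{b^2+\sum_{r\le q}(n/N)^rv_r(n,b)\Big\}=C\Big\{b^2+\sum_{r\le q}v_r(N,b)\Big\}\le C\varepsilon_N^2.
$$
The mean squared error of $\hat\theta_{\rm BAG}$ is therefore at most $C\varepsilon_N^2+C\max_{r\le m}v_r(n,\varepsilon_N)/K$. The stated order of $K$ suffices. Rounding $K$ up is harmless, since that order is at least one by (2.5).

When $\beta\ge d/4$, the result reads
$$
nK^*/N\asymp\max_{r\le m}\{N^{d/(2r\beta)}/n\}^{r-1}.
$$
Only boundedly many $r$ can attain this maximum. It is bounded exactly when $n\gtrsim N^{d/(4\beta)}$. ∎

## APPENDIX D: PROOFS OF THEOREMS 4 AND 5

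Conditioning on $\bar Z_n$ preserves the bias and does not increase any central moment of order $p\ge1$. We may therefore assume that $T$ is a function of $\bar Z_n$.

### D.1 Proof of Theorem 4

Let $\mathsf P_t$ be the conditional expectation operator between two white noises with correlation $t$. The hypercontractive inequality of Nelson (1973) states that $\|\mathsf P_tF\|_2\le\|F\|_p$ when $t^2\le p-1$. For centered $F\in L_2$, we also have $\|\mathsf P_tF\|_2\le t\|F\|_2$.

Consider the statistic $\tilde U=E(T\mid\bar Z_N)$, which is the bagging estimator conditioned on the sufficient statistic. It has the same bias as $T$. The noises in $\bar Z_n$ and $\bar Z_N$ have correlation $t=\sqrt{n/N}$. Put $t_0=\sqrt{p-1}\ge t$. Since $\mathsf P_t=\mathsf P_{t/t_0}\mathsf P_{t_0}$,
$$
\operatorname{var}_f(\tilde U)\le\frac n{(p-1)N}\,(E_f|T-E_fT|^p)^{2/p}.
$$
Comparing the mean squared error of $\tilde U$ with $R_N^2$ proves the theorem. ∎

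### D.2 Proof of Theorem 5 for $p>1$

We recall a standard construction (Donoho, 1994). Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. On the span of $\mathcal F$,
$$
|\theta(f)|\le\omega_0(\epsilon)\max\{\|f\|_{\mathcal F},\ \|f\|_2/\epsilon\}.
$$
Apply the Hahn–Banach theorem to the diagonal in the product of the two seminormed spaces. It splits $\theta$ into a part bounded by $\omega_0(\epsilon)\|f\|_{\mathcal F}$ and a part $\int\ell_\epsilon f$ with $\|\ell_\epsilon\|_2\le\omega_0(\epsilon)/\epsilon$. Thus the Gaussian estimator $T_\epsilon=\int\ell_\epsilon\,d\bar Z_n$ satisfies
$$
\sup_{f\in\mathcal F}|E_fT_\epsilon-\theta(f)|\le\omega_0(\epsilon),\qquad\operatorname{var}(T_\epsilon)^{1/2}\le\frac{\omega_0(\epsilon)}{\epsilon\sqrt n}. \tag{D.1}
$$
Taking $\epsilon$ to be a small multiple of $b^{1/\rho}$ gives $D_{n,p}(b)\lesssim n^{-1/2}b^{1-1/\rho}$. This is the stated order.

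The two-point bound with hypotheses $\pm f$ gives $R_N\gtrsim\omega_0(N^{-1/2})$. Choose $N\asymp b^{-2/\rho}$ so that $R_N\ge2b$. For $1<p\le2$, we have $N\ge n/(p-1)$ when $b/\delta_n$ is small enough, and Theorem 4 gives the matching lower bound. For $p>2$, use $D_{n,p}\ge D_{n,2}$.

### D.3 Lower bound for $p=1$

The argument continues the mean of $T$ into the complex plane. Related uses of the maximum principle appear in Polyanskiy and Wu (2019).

Put $M=\log\log(\delta_n/b)$, which we may assume to be large. Choose $f_1\in\mathcal F$ with
$$
\|f_1\|_2\le\frac1{M\sqrt n},\qquad a=\theta(f_1)\gtrsim\delta_nM^{-\rho}.
$$
For large $M$, we have $aM\ge\delta_n$ and $b\le a$. Let $T$ have bias at most $b$, and suppose for a contradiction that
$$
E_{xf_1}|T|\le aM/5\qquad\text{for all }|x|\le1. \tag{D.2}
$$

Put $\xi=n\int f_1\,d\bar Z_n$ and $\tau^2=n\|f_1\|_2^2\le M^{-2}$. On the rectangle of points $z=x+iy$ with $|x|\le1$ and $0\le y\le M$, define
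$$
G(z)=\frac1{aM}E_0\big\{Te^{z\xi-z^2\tau^2/2}\big\}-\frac zM.
$$
By (D.2) and dominated convergence, $G$ is continuous on the rectangle and analytic inside it. The modulus of the exponential is the likelihood ratio of $xf_1$ times $e^{y^2\tau^2/2}$. Hence the first term has modulus at most $e^{1/2}/5$. It follows that
$$
|G|\le2,\qquad|G(iM/2)|\ge\tfrac12-\tfrac15e^{1/2}>\tfrac16. \tag{D.3}
$$
On the real side of the rectangle, the bias constraint gives $|G|\le b/(aM)\le\exp(-e^M)$.

The harmonic function
$$
h(x,y)=\cos(\pi x/2)\,\frac{\sinh\{\pi(M-y)/2\}}{\sinh(\pi M/2)}
$$
is at most one on that side and vanishes on the other three. The maximum principle for subharmonic functions gives $\log(|G|/2)\le-e^Mh$ on the rectangle. Since $h(0,M/2)\ge e^{-\pi M/4}/2$,
$$
|G(iM/2)|\le2\exp\{-e^{(1-\pi/4)M}/2\}.
$$
This contradicts (D.3) for large $M$. So (D.2) fails at some $x$, and at that point
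$$
E|T-ET|\ge E|T|-|ET|\ge aM/5-2a\gtrsim\delta_nM^{1-\rho}.
$$

### D.4 Upper bound for $p=1$

The following lemma estimates a bounded normal mean with almost no bias, however large the noise is.

**Lemma 2.** *Let $X\sim\mathcal N(\mu,s^2)$, where $s\ge0$ is known and $|\mu|\le a$ for a known $a>0$. For every integer $M\ge1$, there is a statistic $S(X)$ such that*
$$
|E_\mu S-\mu|\le a\exp(-2^{M-1}),\qquad E_\mu|S|\le CaM,
$$
*where $C$ is an absolute constant.*

*Proof.* On the strip of points $z=x+iy$ with $|x|\le1$, put $t(z)=-\tan^2(z/2)$ and $v=e^{-|y|}$. We have
$$
|t|=\frac{\cosh y-\cos x}{\cosh y+\cos x},\qquad|1-t|=\frac2{\cosh y+\cos x},\qquad|t'|=|t|^{1/2}|1-t|.
$$
Since $\cos x>1/2$, these identities give $|t|\le e^{-v/2}$, $|1-t|\le4v$ and $|t'|\le4v$. Define
$$
\chi(z)=\frac1M\sum_{j=M}^{2M-1}\{1-t(z)^{2^j}\},\qquad F(z)=z\chi(z).
$$
For real $x\in[-1,1]$,
$$
|F(x)-x|\le\exp(-2^{M-1}). \tag{D.4}
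$$

For every integer $k\ge1$, we have $|1-t^k|\le\min(2,4kv)$ and $|(t^k)'|\le4kv\,e^{-(k-1)v/2}$. The sum $\sum_{j\ge0}2^jv\exp(-2^jv/2)$ is bounded uniformly in $v$. Consequently,
$$
|\chi|\le\min(2,\ 4^{M+1}e^{-|y|}),\qquad|\chi'|\le\min(C/M,\ 4^{M+1}e^{-|y|}).
$$
Splitting the integrals at $|y|=3M$ gives, uniformly over $|x|\le1$,
$$
\int|F(x+iy)|^2dy\le CM^3,\qquad\int|F'(x+iy)|^2dy\le CM. \tag{D.5}
$$

Let $\nu(u)=(2\pi)^{-1}\int F(iy)e^{-iyu}\,dy$. This function is real, because $F(\bar z)=\overline{F(z)}$. The function $F$ is analytic near the strip and decays exponentially within it. Shifting the contour therefore gives
$$
e^{xu}\nu(u)=\frac1{2\pi}\int F(x+iy)e^{-iyu}\,dy,\qquad|x|\le1.
$$
We have $\int(M^{-1}+Mu^2)^{-1}du=\pi$. The Cauchy–Schwarz inequality, Plancherel's theorem and (D.5) now yield
$$
\Big(\int e^{xu}|\nu(u)|\,du\Big)^2\le\pi\int(M^{-1}+Mu^2)\,e^{2xu}\nu(u)^2\,du\le CM^2. \tag{D.6}
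$$
Fourier inversion gives $\int e^{xu}\nu(u)\,du=F(x)$. Define
$$
S(X)=a\int\nu(u)\exp\Big(\frac{uX}a-\frac{u^2s^2}{2a^2}\Big)\,du.
$$
The exponential has mean $e^{u\mu/a}$. By (D.6) and Fubini's theorem, $E_\mu|S|\le CaM$ and $E_\mu S=aF(\mu/a)$. The bias bound follows from (D.4). ∎

To finish the proof of Theorem 5, let $M\ge1$ be an integer, and put $\epsilon_1=1/(M\sqrt n)$ and $a=2\omega_0(\epsilon_1)$. Since $a\le C\delta_n$, we can choose $M\asymp\log\log(\delta_n/b)$ so that $a\exp(-2^{M-1})\le b/2$. Next choose $\epsilon_2\le\epsilon_1$ with $\omega_0(\epsilon_2)\le b/2$.

By (D.1), $X=T_{\epsilon_2}-T_{\epsilon_1}$ is normal with known variance, and its mean is at most $a$ in absolute value. Set $T=T_{\epsilon_1}+S(X)$. By Lemma 2, the mean of $T$ is within $b/2$ of the mean of $T_{\epsilon_2}$. Hence $T$ has bias at most $b$. Finally,
$$
E_f|T-E_fT|\le\operatorname{var}(T_{\epsilon_1})^{1/2}+2E_f|S|\le CM\omega_0(\epsilon_1)\lesssim\delta_nM^{1-\rho}.
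$$
This proves Theorem 5. ∎
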